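\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf\large An elementary proof of universal approximation on $\RR\times[0,1]^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a half-page proof of the lifting theorem of Wang and Qu: a shallow neural network that is a universal approximator in $L^p(\RR)$ is also one in $L^p(\RR\times[0,1]^n)$. The proof rests on one difference quotient and the Weierstrass theorem, and uses neither duality nor Fourier analysis. It extends the theorem from $2\le p<\infty$ to $1<p<\infty$, and we show that the statement is false for $p=1$. We also recover, with short proofs, the consequences for monotone sigmoid, ReLU, ELU, Softplus and LeakyReLU networks, and the inexpressivity of shallow networks on a half-plane.
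\end{abstract}

\section{Introduction}

Networks with one hidden layer and a continuous sigmoidal activation function are dense in $C([0,1]^n)$. This is Cybenko's theorem \cite{Cybenko}; see also \cite{Funahashi}. The same holds for every continuous activation function other than a polynomial \cite{LLPS}, \cite{Pinkus}, and density in $L^p([0,1]^n)$ follows for $1\le p<\infty$.

Wang and Qu \cite{WQ} asked what remains true on $\RR^m\times[0,1]^n$. For $m=1$, their main result is a lifting theorem \cite[Theorem 3.1]{WQ}: if $2\le p<\infty$, then for an arbitrary activation function, universality in $L^p(\RR)$ implies universality in $L^p(\RR\times[0,1]^n)$. Their proof, the only one we know of, takes several pages. It starts from a function $h$ that annihilates the networks, and truncates it. A geometric study of the two ends of the truncated domain shows that the distribution $\widehat h$ is supported on a hyperplane. The Hausdorff--Young theorem then gives $h=0$, and this is where $p\ge2$ is needed.

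We prove the lifting theorem directly, for all $1<p<\infty$ (Theorem \ref{lifting}). The point is that the closed span of the ridge functions is stable under multiplication by each bounded coordinate, so the Weierstrass theorem applies. We then deduce the approximation theorems of \cite{WQ} in the larger range of $p$ (Theorem \ref{bounded}, Theorem \ref{unbounded}), and show that they fail for $p=1$ (Proposition \ref{endpoint}). For $m\ge2$, Wang and Qu proved that the usual shallow networks express no nonzero $L^p$ function. We include a short proof of this for arbitrary activation functions (Corollary \ref{inexpressive}). No result of \cite{WQ} is assumed. Table \ref{table} lists the conclusions for ReLU.

\begin{table}[h]
\caption{Shallow ReLU networks in $L^p$ ($n\ge1$)}
\label{table}
\begin{center}
\begin{tabular}{llcl}
Domain & Exponent & Universal? & Reference\\
\midrule
$[0,1]^n$ & $1\le p<\infty$ & yes & \cite{LLPS}\\
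$\RR\times[0,1]^n$ & $2\le p<\infty$ & yes & \cite{WQ}; Theorem \ref{unbounded}\\
$\RR\times[0,1]^n$ & $1<p<2$ & yes & Theorem \ref{unbounded}\\
$\RR\times[0,1]^n$ & $p=1$ & no & Proposition \ref{endpoint}\\
$\RR\times\RR^+$, $\RR^2\times[0,1]^n$ & $1\le p<\infty$ & no & \cite{WQ}; Corollary \ref{inexpressive}
\end{tabular}
\end{center}
\end{table}

The ingredients of our proof have precedents. The opening reduction from networks to ridge functions is the one used in \cite{WQ}. On compact sets, Leshno, Lin, Pinkus and Schocken \cite{LLPS} produce polynomials by differentiating a neuron with respect to its weight. Closest to our argument is a method for proving local uniqueness for the Radon transform, in which a derivative in the slope of a line is exchanged for a derivative in its intercept and a factor $x$; see Strichartz \cite{Strichartz} and Andersson and Boman \cite[Section 3.1]{AB}. There, a support condition allows the intercept derivative to be undone. We apply the same identity to ridge functions, and replace the support condition by the standard fact that derivatives of compactly supported functions are dense in $L^p(\RR)$ for $1<p<\infty$.

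Other results on unbounded domains are related to ours. Schneider and Probst \cite{SP} show that every nonzero activation function in $L^2(\RR)$ is universal in $L^2(\RR)$. Van Nuland \cite{vN} proves uniform approximation of functions in $C_0(\RR^d)$, and shows that for $d\ge2$ no nonzero shallow network belongs to that space. The analogue of the last fact for $L^p(\RR^d)$, $1\le p\le2$, is noted in \cite{GKNV}.

Notations: $\RR^+=(0,\infty)$; $\langle\cdot,\cdot\rangle$ is the Euclidean inner product; $e_1,\dots,e_n$ is the standard basis of $\RR^n$; $C_c(\RR)$ is the space of continuous functions with compact support; $\Delta_vf=f(\cdot+v)-f$. Functions are real-valued, and $L^p$ spaces refer to Lebesgue measure.

\section{Neural networks}

\paragraph{Activation functions}
Any function $\phi:\RR\to\RR$ may serve as an activation function. It is a sigmoid if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The functions ReLU, ELU and LeakyReLU all equal $s$ for $s>0$. For $s\le0$ they equal $0$, $\alpha(e^s-1)$ and $\alpha s$ respectively, with $\alpha\ne1$ in the last case. Softplus is $\log(1+e^s)$.

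Following \cite{WQ}, we call $\phi$ eventually essentially monotone if, after a null set is removed, it is monotone on $(-\infty,-X)$ and on $(X,\infty)$ for some $X>0$. Likewise, an a.e.\ limit is a limit taken outside a null set.

\paragraph{Shallow networks and ridge functions}
The shallow $\phi$ networks on $\RR^d$ form the vector space
\[
\cS_d(\phi)=\operatorname{span}\{z\mapsto\phi(\langle w,z\rangle+b): w\in\RR^d,\ b\in\RR\}.
\]
For measurable $U\subset\RR^d$, we write $\cS_d(\phi)\cap L^p(U)$ for the restrictions to $U$ that lie in $L^p(U)$. Universality in $L^p(U)$ means that this subspace is dense.

A ridge function has the form $z\mapsto g(\langle w,z\rangle)$. If $w\ne0$, null sets have null preimages under $\langle w,\cdot\rangle$. The ridge function is then measurable whenever $g$ is, and its a.e.\ class depends only on that of $g$.

\section{Approximation capabilities}

In this section, we prove the lifting theorem and then check its hypothesis for the usual activation functions. We put $Q=[0,1]^n$ and $\Omega=\RR\times Q$, and denote points of $\Omega$ by $(t,x)$.

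\subsection{The lifting theorem}

For $y\in\RR^n$ and a function $g$ on $\RR$, let
\[
R_yg(t,x)=g(t+\langle y,x\rangle).
\]
Integrating first in $t$ gives
\begin{equation}\label{isometry}
\|R_yg\|_{L^p(\Omega)}=\|g\|_{L^p(\RR)},\qquad g\in L^p(\RR).
\end{equation}

\begin{theorem}\label{lifting}
Let $n\in\NN$, $1<p<\infty$ and $\phi:\RR\to\RR$. If $\cS_1(\phi)\cap L^p(\RR)$ is dense in $L^p(\RR)$, then $\cS_{n+1}(\phi)\cap L^p(\Omega)$ is dense in $L^p(\Omega)$.
\end{theorem}

\begin{proof}
Let $W$ be the closed span in $L^p(\Omega)$ of the functions $R_yg$ with $y\in\RR^n$ and $g\in C_c(\RR)$. Each $R_y$ maps $\cS_1(\phi)$ into $\cS_{n+1}(\phi)$. By \eqref{isometry} and the hypothesis, the closure of $\cS_{n+1}(\phi)\cap L^p(\Omega)$ therefore contains $W$. We show that $W=L^p(\Omega)$.

We claim that $x_jW\subset W$ for $1\le j\le n$. As $|x_j|\le1$ on $\Omega$, it is enough to show that $x_jR_yg\in W$ for $y\in\RR^n$ and $g\in C_c(\RR)$. Given $\epsilon>0$, put
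\[
G(s)=\int_{\epsilon s}^{s}g(r)\,dr,\qquad\text{so that}\qquad G'(s)=g(s)-\epsilon g(\epsilon s).
\]
The function $G$ is $C^1$. It has compact support, since for large $|s|$ the interval of integration misses the support of $g$. At every point of $\Omega$,
\[
x_jR_yG'=\lim_{\delta\to0}\frac{R_{y+\delta e_j}G-R_yG}{\delta}.
\]
The quotients belong to $W$. For $0<|\delta|\le1$ they are bounded by $\max|G'|$ and vanish outside a fixed bounded subset of $\Omega$. Hence they converge in $L^p(\Omega)$, and $x_jR_yG'\in W$. By \eqref{isometry},
\[
\|x_jR_yg-x_jR_yG'\|_{L^p(\Omega)}\le\|g-G'\|_{L^p(\RR)}=\epsilon^{1-1/p}\|g\|_{L^p(\RR)}.
\]
Since $p>1$, letting $\epsilon\to0$ proves the claim.

Starting from $R_0g(t,x)=g(t)$, the claim gives $g(t)u(x)\in W$ for all $g\in C_c(\RR)$ and all polynomials $u$. Such $g$ are dense in $L^p(\RR)$, and such $u$ are dense in $L^p(Q)$ by the Weierstrass theorem. The norm of $g(t)u(x)$ is $\|g\|_{L^p(\RR)}\|u\|_{L^p(Q)}$, so $W$ contains this product for all $g\in L^p(\RR)$ and $u\in L^p(Q)$. In particular, it contains the indicator functions of bounded boxes in $\Omega$, whose span is dense in $L^p(\Omega)$.
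\end{proof}

\subsection{Networks with bounded activation functions}

For a given $\phi$, it remains to check universality on the line. We follow the route of \cite{WQ}, which takes a difference of $\phi$ as in \cite{Funahashi} and then applies a lemma of Stinchcombe and White \cite{SW}. The second paragraph below proves the case of that lemma which we need.

\begin{lemma}\label{line}
Let $1<p<\infty$. Suppose that $\phi$ is measurable, essentially bounded and eventually essentially monotone, and that its a.e.\ limits $\ell_\pm$ at $\pm\infty$ are different. Then $\cS_1(\phi)\cap L^p(\RR)$ is dense in $L^p(\RR)$.
\end{lemma}

\begin{proof}
For $a<b$ we have
\[
\int_a^b\Delta_1\phi=\int_b^{b+1}\phi-\int_a^{a+1}\phi.
\]
The right side is bounded independently of $a$ and $b$. The function $\Delta_1\phi$ is essentially bounded and, off a null set, does not change sign near $+\infty$ or near $-\infty$. It is therefore integrable, with integral $\ell_+-\ell_-$. Thus $\psi=\Delta_1\phi/(\ell_+-\ell_-)$ lies in $L^1\cap L^\infty\subset L^p$ and has integral $1$.

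Let $q=p/(p-1)$ and $\psi_\epsilon(s)=\epsilon^{-1}\psi(s/\epsilon)$. Suppose that $h\in L^q(\RR)$ annihilates $\cS_1(\phi)\cap L^p(\RR)$. This space contains $\psi_\epsilon(s-\cdot)$ for every $s$, so $h*\psi_\epsilon=0$. As $\psi_\epsilon$ is an approximate identity and $q<\infty$, we have $h*\psi_\epsilon\to h$ in $L^q(\RR)$ when $\epsilon\to0$. Hence $h=0$, and density follows from the Hahn--Banach theorem.
\end{proof}

Together with Theorem \ref{lifting}, this gives the following result, which covers all monotone sigmoids.

\begin{theorem}\label{bounded}
If $1<p<\infty$ and $\phi$ is as in Lemma \ref{line}, then $\cS_{n+1}(\phi)\cap L^p(\Omega)$ is dense in $L^p(\Omega)$.
\end{theorem}

\subsection{Networks with unbounded activation functions}

As in \cite{WQ}, one more difference reduces the unbounded examples to the bounded case.

\begin{theorem}\label{unbounded}
If $1<p<\infty$ and $\phi$ is one of \textup{ReLU}, \textup{ELU}, \textup{Softplus} and \textup{LeakyReLU}, then $\cS_{n+1}(\phi)\cap L^p(\Omega)$ is dense in $L^p(\Omega)$.
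\end{theorem}

\begin{proof}
In each case $\phi$ is Lipschitz, and $\phi'$ is monotone on $(-\infty,0)$ and on $(0,\infty)$. The limit of $\phi'$ at $+\infty$ is $1$. Its limit at $-\infty$ is $\alpha\ne1$ for LeakyReLU and $0$ for the others. Therefore $\Delta_1\phi(s)=\int_0^1\phi'(s+r)\,dr$ is bounded, is monotone on $(-\infty,-1)$ and on $(0,\infty)$, and has the same two limits. Theorem \ref{bounded} applies to $\Delta_1\phi$, and $\cS_{n+1}(\Delta_1\phi)\subset\cS_{n+1}(\phi)$.
\end{proof}

\section{Inexpressivity}

In this section, we show that the lifting theorem extends neither to a second unbounded variable nor to $p=1$.

\subsection{Two unbounded variables}

The next statement contains the half-plane results of \cite[Section 4]{WQ}, without their assumptions on continuity and on behavior at infinity. Its proof uses the classical device of removing ridge functions one at a time by differences; see \cite{Ridge}.

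\begin{proposition}\label{ridge}
Let $u,w\in\RR^d$ be linearly independent, let $H=\{au+bw:a\in\RR,\ b\ge0\}$, and let $U\subset\RR^d$ be measurable with $U+H\subset U$. If a finite sum $F$ of ridge functions lies in $L^p(U)$ for some $1\le p<\infty$, then $F=0$ a.e.\ on $U$.
\end{proposition}

\begin{proof}
For nonzero $v\in H$, the operator $\Delta_v$ maps $L^p(U)$ into itself, and it is injective. Indeed, if $\Delta_vf=0$, then for every bounded measurable $B\subset U$ and every $N\in\NN$,
\[
\int_B|f|^p=\int_{B+Nv}|f|^p,
\]
and the right side tends to $0$ as $N\to\infty$.

Write $F(z)=\sum_{k=1}^mF_k(\langle y_k,z\rangle)$. The plane spanned by $u$ and $w$ contains a nonzero vector $v_k$ orthogonal to $y_k$, and after a change of sign we may assume $v_k\in H$. The operator $\Delta_{v_k}$ annihilates the $k$th summand. Differences commute, so $\Delta_{v_1}\cdots\Delta_{v_m}F=0$. By injectivity, $F=0$ in $L^p(U)$.
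\end{proof}

Taking $u=e_1$ and $w=e_2$, we obtain

\begin{corollary}\label{inexpressive}
For every $\phi:\RR\to\RR$, $1\le p<\infty$, $m\ge2$ and $n\ge0$,
\[
\cS_2(\phi)\cap L^p(\RR\times\RR^+)=\{0\},\qquad
\cS_{m+n}(\phi)\cap L^p(\RR^m\times[0,1]^n)=\{0\}.
\]
\end{corollary}

\subsection{The exponent $p=1$}

We return to $\Omega=\RR\times[0,1]^n$. The following proposition applies to every activation function in Theorem \ref{bounded} and Theorem \ref{unbounded}.

\begin{proposition}\label{endpoint}
Let $n\ge1$ and let $\phi$ be locally integrable. Suppose that there are affine functions $A_\pm$ such that $\phi-A_\pm$ has a.e.\ limit $0$ at $\pm\infty$. Then $\cS_{n+1}(\phi)\cap L^1(\Omega)$ is not dense in $L^1(\Omega)$.
\end{proposition}

\begin{proof}
Let $v=(0,e_1/4)\in\RR\times\RR^n$ and $Q'=[0,1/4]\times[0,1]^{n-1}$. The functional
\[
\Lambda(f)=\int_{\RR\times Q'}\Delta_v^3f
\]
is bounded on $L^1(\Omega)$, and takes the value $-1/4$ on the indicator function of $[0,1]\times Q'$. It suffices to show that $\Lambda(F)=0$ for every $F\in\cS_{n+1}(\phi)\cap L^1(\Omega)$.

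Consider a neuron $N(t,x)=\phi(at+\langle y,x\rangle+b)$ with $a\ne0$. Fix $x$, and put $c=y_1/4$ and $s_\pm=\pm aT+\langle y,x\rangle+b$. With oriented integrals,
\[
\int_{-T}^T\Delta_v^3N(t,x)\,dt
=\frac1a\int_{s_-}^{s_+}\Delta_c^3\phi
=\frac1a\left(\int_{s_+}^{s_++c}\Delta_c^2\phi-\int_{s_-}^{s_-+c}\Delta_c^2\phi\right).
\]
This tends to $0$ as $T\to\infty$, because $\Delta_c^2\phi=\Delta_c^2(\phi-A_\pm)$ has a.e.\ limit $0$ at $\pm\infty$. Neurons with $a=0$ do not depend on $t$. Summing over the neurons of $F$, we find a function $u$ such that, for each $x\in Q'$,
\[
\int_{-T}^T\Delta_v^3F(t,x)\,dt=2Tu(x)+o(1)\qquad(T\to\infty).
\]
For a.e.\ $x\in Q'$, the function $\Delta_v^3F(\cdot,x)$ is integrable, so the left side has a finite limit. This forces $u(x)=0$, and the limit is then $0$. Fubini's theorem gives $\Lambda(F)=0$.
\end{proof}

\begin{example}
The space $\cS_1(\textup{ReLU})$ contains every continuous piecewise linear function with compact support and finitely many pieces. These functions are dense in $L^1(\RR)$. By Proposition \ref{endpoint}, Theorem \ref{lifting} is therefore false for $p=1$ and every $n\ge1$.
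\end{example}

\begin{thebibliography}{99}

\bibitem{AB}
J. Andersson and J. Boman.
Stability estimates with a priori bound for the inverse local Radon transform.
arXiv:1405.3922, 2014.

\bibitem{Cybenko}
G. Cybenko.
Approximation by superpositions of a sigmoidal function.
\emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{Funahashi}
K. Funahashi.
On the approximate realization of continuous mappings by neural networks.
\emph{Neural Networks}, 2:183--192, 1989.

\bibitem{GKNV}
R. Gribonval, G. Kutyniok, M. Nielsen, and F. Voigtlaender.
Approximation spaces of deep neural networks.
arXiv:1905.01208, 2019.

\bibitem{LLPS}
M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem{Pinkus}
A. Pinkus.
Approximation theory of the MLP model in neural networks.
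\emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{Ridge}
A. Pinkus.
\emph{Ridge Functions}.
Cambridge University Press, 2015.

\bibitem{SP}
C. Schneider and S. Probst.
Improved universal approximation with neural networks studied via affine-invariant subspaces of $L_2(\RR^n)$.
arXiv:2504.02445, 2025.

\bibitem{SW}
M. Stinchcombe and H. White.
Universal approximation using feedforward networks with non-sigmoid hidden layer activation functions.
In \emph{Proc. International Joint Conference on Neural Networks}, 1989.

\bibitem{Strichartz}
R. S. Strichartz.
Radon inversion---variations on a theme.
\emph{Amer. Math. Monthly}, 89:377--384, 420--423, 1982.

\bibitem{vN}
T. D. H. van Nuland.
Noncompact uniform universal approximation.
\emph{Neural Networks}, 173:106181, 2024.

\bibitem{WQ}
M.-X. Wang and Y. Qu.
Approximation capabilities of neural networks on unbounded domains.
arXiv:1910.09293; \emph{Neural Networks}, 145:56--67, 2022.
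Statement numbers and comparisons refer to the arXiv version.

\end{thebibliography}
\end{document}
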